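# THE WORST-CASE COMPLEXITY OF SEMISMOOTH NEWTON METHODS FOR STRONGLY MONOTONE ELLIPTIC NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case iteration count of the semismooth Newton method with Armijo line search is determined for strongly monotone, box-constrained Poisson tracking games in at most three dimensions. The worst case is taken over the continuous problem, all uniform finite difference grids, all data within fixed bounds, and a class of starting points containing zero. Control costs and box widths are bounded away from zero. Neither strict complementarity nor a smoothing step is used. With $L=\ln(1/\varepsilon)$, the Fischer–Burmeister method needs
$$(1+o(1))\,\frac{L\,\log_2\ln L}{\ln L}$$
iterations in the worst case to reach residual $\varepsilon$, and no choice of stepsizes in $(0,1]$ improves this. More generally, consider a symmetric, convex, positively homogeneous NCP-function of class $C^{1,1}$ off the origin. Its worst-case count has the order $m(L)L/\ln L$, where $m(L)$ is the number of steps in which an associated scalar Newton iteration reaches accuracy $1/L$. The leading constant is one whenever $m$ is unbounded. A corresponding formula is proved under a growth condition on the nearly degenerate set.

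**Key Words:** Nash equilibrium, elliptic optimal control, semismooth Newton method, NCP-function, mesh independence, worst-case complexity.

**Mathematics Subject Classification (2020):** 49M15, 65K15, 65Y20, 90C33, 91A10.

## 1 Introduction

When several controls with competing objectives act on one partial differential equation, a natural solution concept is the Nash equilibrium [16]. For box-constrained elliptic problems, Borzì and Kanzow [2] computed this equilibrium with the globalized Newton method of De Luca, Facchinei, and Kanzow [5], which is based on the Fischer–Burmeister function [6]. Their convergence theory concerns a fixed grid. In their experiments, however, the iteration count from the starting point zero hardly changed under refinement. This leads to the question studied here: how many iterations does the method need if the bound has to hold for all grids at once?

The established function space theory does not answer this question. The Fischer–Burmeister operator is semismooth only between different Lebesgue spaces, and Ulbrich's local analysis [18] bridges this norm gap by a smoothing step that the method in [2] does not perform. The primal-dual active set method needs no such step [7], but its natural merit function is not differentiable. The mesh independence principle of Hintermüller and Ulbrich [8] is local. Under strict complementarity, it gives a prescribed linear rate on sufficiently fine meshes. Mesh-independent orders of convergence are known locally under further growth conditions [18].

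Global results are available for minimization problems. Hinze and Vierling [9] and Wachsmuth [19] use the dual objective as a merit function, and [19] proves global convergence with an eventually superlinear rate. Alphonse et al. [1] combine global convergence rates with asymptotic superlinear convergence. These methods require an objective function, which a game need not have [11]. On the negative side, Papadopoulos and Hintermüller [13] analyze the growth of active set iteration counts for obstacle and Signorini problems. None of these works gives matching upper and lower iteration bounds that are uniform in the mesh and the data.

We prove such bounds for a class of NCP-functions that contains the Fischer–Burmeister function. For strongly monotone games with data in a fixed bounded class, the infinite-dimensional worst case turns out to be governed by Newton's method for a single scalar equation. For the method of [2], the largest possible residual after $k$ steps is
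$$\exp\Big(-(1+o(1))\,\frac{k\ln k}{\log_2\ln k}\Big).$$
The method is therefore globally R-superlinearly convergent, uniformly over all grids. The formula also compares NCP-functions. The best order in our class is attained exactly by those functions that are linear on the infeasible side of each positive half-axis, close to that axis. The Fischer–Burmeister function misses this order by an unbounded factor.

Two ingredients have classical antecedents. Our pointwise estimate uses the monotone behaviour of Newton's method for convex maps with M-matrix structure [12]. Bounds of the form $\log/\log\log$, and slow examples with widely separated breakpoints, are known for Newton's method on one piecewise linear equation [4, 14, 15].

Sections 2 and 3 describe the problem, the method, and the main results. Section 4 studies a Newton step in the plane. Section 5 proves global and pointwise convergence, and Section 6 shows that the line search accepts full steps at bounded intervals. The upper and lower bounds are proved in Sections 7 and 8. Section 9 contains final remarks.

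## 2 Elliptic Nash Equilibrium Problems

We treat the continuous and the discrete problem together. Let $\Omega\subset\mathbb R^n$, $n\le3$, be open and bounded, and let $h\in[0,1]$.

- For $h=0$, we put $\Omega_0=\Omega$, the measure $\mu$ is Lebesgue measure, and $A=-\Delta$ has the domain $\{y\in H^1_0(\Omega):\Delta y\in L^2\}$.
- For $h>0$, we put $\Omega_h=\Omega\cap h\mathbb Z^n$, the measure $\mu$ gives mass $h^n$ to each grid point, and $A$ is the $(2n+1)$-point approximation of $-\Delta$ with zero values outside $\Omega_h$.

We write $G=A^{-1}$. The symbol $\|\cdot\|_q$ denotes the $L^q(\mu)$-norm, and $|\cdot|$ the pointwise Euclidean norm.

There are $P$ players. Player $j$ acts on a measurable set $\omega_j\subset\Omega_h$ and solves
$$\min_{u_j}\ \frac12\int\chi_j(y-z_j)^2\,d\mu+\frac{\nu_j}2\int_{\omega_j}u_j^2\,d\mu\quad\text{s.t.}\quad Ay=\sum_{i=1}^PB_iu_i+f,\quad l_j\le u_j\le r_j. \tag{1}$$
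Here $B_j$ is extension by zero and $0\le\chi_j\le1$. A Nash equilibrium solves all $P$ problems simultaneously. The game with distributed controls in [2] has $n=P=2$ and $\chi_j=1$.

Let $X$ be the disjoint union of the sets $\omega_j$. We regard $u,\nu,l,r$ as functions on $X$, put $Bu=\sum_jB_ju_j$, and define
$$(Ku)|_{\omega_j}=G\chi_jGBu,\qquad g|_{\omega_j}=G\chi_j(z_j-Gf).$$

**Assumption 2.1** *For a fixed $\Lambda\ge10$, we have $\Omega\subset(0,\Lambda)^n$, $P\le\Lambda$,*
$$\Lambda^{-1}\le\nu\le\Lambda,\qquad \|f\|_2,\ \|z_j\|_2,\ \|l\|_\infty,\ \|r\|_\infty\le\Lambda,\qquad r-l\ge\Lambda^{-1},$$
*and*
$$(\nu u+Ku,u)\ge\Lambda^{-1}\|u\|_2^2\qquad\forall u\in L^2(X). \tag{2}$$

If all $\chi_j$ coincide, then $(Ku,u)\ge0$ and (2) is automatic. For different $\chi_j$, it holds if the control costs are large enough, cf. [11].

Throughout, $C,c>0$ and $\gamma\in(0,1)$ are constants that may change from line to line. They depend only on $\Lambda$ and on the NCP-function and line search parameters introduced below. In particular, they do not depend on $h$.

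**Lemma 2.2** *The operator $K$ is compact on $L^2(X)$, and*
$$\|Ku\|_\infty\le C\|u\|_1,\qquad\|g\|_\infty\le C. \tag{3}$$

**Proof.** By the maximum principle, $G$ is dominated by the corresponding operator on a cube $(0,\Lambda')^n$, where $\Lambda\le\Lambda'\le\Lambda+1$, and $\Lambda'\in h\mathbb Z$ if $h>0$. On this cube, the normalized sine eigenfunctions are uniformly bounded. The eigenvalue with index $i\in\mathbb N^n$ is at least $4|i|^2/\Lambda'^2$. Since $\sum_i|i|^{-4}<\infty$ for $n\le3$, we obtain $\|Gy\|_\infty\le C\|y\|_2$. Duality gives $\|Gy\|_2\le C\|y\|_1$, and (3) follows. Compactness is inherited from $G$. $\square$

Each problem in (1) is convex. Hence the equilibria are the solutions of the variational inequality for $\nu u+Ku-g$ on the box $[l,r]$. By (2) and the Lions–Stampacchia theorem, there is exactly one equilibrium $\bar u$. Its multipliers and slacks are
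$$\bar\lambda_l=(\nu\bar u+K\bar u-g)_+,\quad\bar\lambda_r=(\nu\bar u+K\bar u-g)_-,\quad\bar w_l=\bar u-l,\quad\bar w_r=r-\bar u,$$
where $t_\pm=\max\{\pm t,0\}$. By (3), all these functions are bounded by $C$.

## 3 The Semismooth Newton Method

**Definition 3.1** *A function $\varphi:\mathbb R^2\to\mathbb R$ is an admissible NCP-function if*

(i) *$\varphi(\lambda,w)=0$ holds if and only if $\lambda\ge0$, $w\ge0$, and $\lambda w=0$;*

(ii) *$\varphi$ is convex and positively homogeneous of degree one, and $\varphi(\lambda,w)=\varphi(w,\lambda)$;*

(iii) *$\nabla\varphi$ exists and is locally Lipschitz on $\mathbb R^2\setminus\{0\}$.*

The main example is the Fischer–Burmeister function $\varphi_{FB}(\lambda,w)=\sqrt{\lambda^2+w^2}-\lambda-w$. For $\zeta=(\lambda,w)\ne0$, we write $(a(\zeta),b(\zeta))=-\nabla\varphi(\zeta)$. At the origin we make the symmetric choice $(a(0),b(0))=-\nabla\varphi(-1,-1)$.

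As in [2], the unknowns are $Z=(y,p_1,\dots,p_P,v)$, where $v=(u,\zeta_l,\zeta_r)\in L^2(X)^5$ and $\zeta_i=(\lambda_i,w_i)$ for $i\in\{l,r\}$. The optimality system is $H(Z)=0$ with
$$H(Z)=\begin{pmatrix}Ay-Bu-f\\ \big(Ap_j+\chi_j(y-z_j)\big)_{j}\\ \nu u-(p_j|_{\omega_j})_j-\lambda_l+\lambda_r\\ l-u+w_l\\ u-r+w_r\\ \varphi(\zeta_l)\\ \varphi(\zeta_r)\end{pmatrix}. \tag{4}$$
We call $Z$, or $v$, *exterior* if almost everywhere
$$\min\{\lambda_i,w_i\}\le0\ \ (i=l,r),\qquad\text{and either }\ w_l+w_r>0\ \text{ or }\ \zeta_l=\zeta_r=0. \tag{5}$$

**Assumption 3.2** *The starting point $Z^0$ is exterior, and $\|v^0\|_\infty,\ \|Ay^0\|_2,\ \|Ap_j^0\|_2\le\Lambda$.*

The starting point $Z^0=0$ of [2] satisfies this assumption. Every point with zero multipliers and consistent slacks is exterior as well.

**Algorithm 3.3** *(Newton Method with Armijo Rule)*

(S.1) Choose $Z^0$, $\beta\in(0,1)$, and $\sigma\in(0,1/2)$. Put $k=0$.

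(S.2) Compute the Newton point $\hat Z^k$ at which the first five rows of (4) vanish and
$$a(\zeta_i^k)\hat\lambda_i^k+b(\zeta_i^k)\hat w_i^k=0,\qquad i=l,r. \tag{6}$$

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\|H((1-t)Z^k+t\hat Z^k)\|_2^2\le(1-2\sigma t)\|H(Z^k)\|_2^2 .$$

(S.4) Put $Z^{k+1}=(1-t_k)Z^k+t_k\hat Z^k$, increase $k$ by one, and return to (S.2).

By Euler's identity, (6) is the linearization of $\varphi(\zeta_i)=0$. Step (S.3) is the Armijo rule for $\frac12\|H\|_2^2$, and it is unaffected by the weight $h^n$ in the norm. Thus, for $\varphi=\varphi_{FB}$, this is the iteration implemented in [2, Section 8], with the generalized gradient at the origin fixed as above. We write
$$\rho_k=\|H(Z^k)\|_2,\qquad N(\varepsilon)=\min\{k:\rho_k\le\varepsilon\},\qquad L=\ln(1/\varepsilon).$$
Let $W(\varepsilon)$ be the supremum of $N(\varepsilon)$ over all $h\in[0,1]$, all games satisfying Assumption 2.1, and all starting points satisfying Assumption 3.2.

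To describe $W$, we apply the classical Newton method to the scalar function $\psi(\delta)=\varphi(1,-\delta)$:
$$\delta_0=1,\qquad\delta_{k+1}=\delta_k-\frac{\psi(\delta_k)}{\psi'(\delta_k)},\qquad m(T)=\min\{k\ge1:\delta_k\le1/T\}\quad(T\ge1). \tag{7}$$
Our main result is the following.

**Theorem 3.4** *Let $\varphi$ be admissible.*

(a) *For all sufficiently small $\varepsilon$,*
$$W(\varepsilon)\le\big(m(L)+C\big)\frac L{\ln L}.$$

(b) *Let $\alpha\in(0,1)$. For $h=0$ and for each small dyadic $h$, there are a two-player game on the unit square with $\chi_j=\nu_j=1$ and a starting point, both independent of $\varphi$ and satisfying Assumptions 2.1 and 3.2, with the following property. If (S.3) is replaced by any choice of stepsizes $t_k\in(0,1]$, then*
$$N(\varepsilon)\ge(1-\alpha)\max\{1,m(L)-C_\alpha\}\frac L{\ln L}$$
*whenever $\varepsilon\le\varepsilon_0(\alpha,\varphi)$ and $h\le h_0(\varepsilon,\alpha,\varphi)$.*

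*Consequently, $W(\varepsilon)=(1+o(1))\,m(L)L/\ln L$ if $m$ is unbounded. If $m$ is bounded, then $W(\varepsilon)$ has the order $L/\ln L$.*

**Corollary 3.5** (a) *For the functions $\varphi_p(\lambda,w)=(|\lambda|^p+|w|^p)^{1/p}-\lambda-w$ of [3] with $2\le p<\infty$, and in particular for $\varphi_2=\varphi_{FB}$,*
$$W(\varepsilon)=(1+o(1))\frac{L\log_p\ln L}{\ln L}.$$

(b) *An admissible $\varphi$ attains the best possible order $L/\ln L$ if and only if $\psi$ is linear on $[0,\delta]$ for some $\delta>0$.*

**Proof.** Lemma 4.1 below shows that $\delta_k\to0$. For $\varphi_p$ and $\delta\in[0,1]$, we have $1\le\psi'\le2$ and $\delta\psi'-\psi=1-(1+\delta^p)^{1/p-1}$. Hence $c\delta_k^p\le\delta_{k+1}\le C\delta_k^p$, and $m(T)=\log_p\ln T+O(1)$ as $T\to\infty$.

For (b), note that $m$ is bounded if and only if some $\delta_k$ vanishes. A Newton step from $\delta>0$ gives zero if and only if $\psi(\delta)=\delta\psi'(\delta)$. By convexity, this means that $\psi$ is linear on $[0,\delta]$. $\square$

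Inverting the formula in (a) for $p=2$ gives the rate stated in the introduction. An example for (b) is
$$\varphi(\lambda,w)=\sqrt{\lambda_-^2+w_-^2}-\frac{\lambda_+w_+}{\lambda_++w_+}\qquad(0/0:=0),$$
a homogeneous variant of a function of Ulbrich [17].

The same analysis gives the complexity under the usual growth condition. For $\kappa>0$, let $W_\kappa(\varepsilon)$ be defined like $W(\varepsilon)$, but only over those games whose equilibrium satisfies
$$\mu\{0<|\bar\zeta_i|\le t\}\le\Lambda t^\kappa\qquad\forall t>0,\quad i=l,r. \tag{8}$$

**Theorem 3.6** *Let $\varphi$ be admissible, and put*
$$\Sigma_\kappa(\varepsilon)=\sum_{j\ge0:\ (1+\kappa)^j\le L}m\big(\exp((1+\kappa)^j)\big).$$
*Then, as $\varepsilon\to0$,*
$$(1-o(1))\,\Sigma_\kappa(\varepsilon)\le W_\kappa(\varepsilon)\le\Sigma_\kappa(\varepsilon)+C_\kappa\ln L .$$
*The lower bound holds for all stepsizes in $(0,1]$. In particular, for $\varphi_{FB}$,*
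$$W_\kappa(\varepsilon)=(1+o(1))\frac{(\log_2L)^2}{2\log_2(1+\kappa)}.$$

Quadratic convergence uniformly in $h$ would give $O(\ln L)$ iterations. Thus the quadratic rate on a fixed grid is not uniform, even under (8).

## 4 The Newton Step in the Plane

Convexity and homogeneity give
$$\varphi(\lambda',w')\ge-a(\zeta)\lambda'-b(\zeta)w'\qquad\text{for all }\zeta\text{ and }(\lambda',w'), \tag{9}$$
with equality if $(\lambda',w')=\zeta$.

Let $\mathcal O=\{\min\{\lambda,w\}\le0\}$. Each $\zeta\in\mathcal O\setminus\{0\}$ is a positive multiple of $\mathbf n(\vartheta)=(\cos\vartheta,-\sin\vartheta)$ for a unique angle $\vartheta=\vartheta(\zeta)\in[0,3\pi/2]$. In accordance with our choice of $a(0)$ and $b(0)$, we put $\vartheta(0)=3\pi/4$. We define $\Theta(\vartheta)\in[0,\pi/2]$ by
$$\tan\Theta(\vartheta)=a(\mathbf n(\vartheta))/b(\mathbf n(\vartheta))\in[0,\infty].$$
Part (a) of the next lemma shows that this makes sense. The $k$-fold iterate of $\Theta$ is denoted by $\Theta^k$.

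**Lemma 4.1** (a) *We have $\mathcal O=\{\varphi\ge0\}$, and $\varphi\ge c\max\{\lambda_-,w_-\}$ on $\mathcal O$. Moreover, $0\le a,b\le C$ and $a+b\ge c$ everywhere, and $a\ge c$ on $\{\lambda\le0\le w\}$. The gradient of $\varphi^2$ is globally Lipschitz.*

(b) *The map $\Theta$ is continuous and nondecreasing, $\Theta(3\pi/4)=\pi/4$, and $\Theta(\vartheta)<\vartheta$ for $\vartheta>0$. Furthermore, $a(\mathbf n(\vartheta))\le C\vartheta^2$, $\Theta(\vartheta)\le C\vartheta^2$, and $\delta_k=\tan\Theta^k(\pi/4)$.*

(c) *The function $m$ is finite and nondecreasing, and $m(T)\le C\ln(2+\ln T)$. For every $q\ge1$, there is $C_q$ such that*
$$m((qT)^q)\le m(T)+C_q\qquad\forall T\ge1. \tag{10}$$

**Proof.** (a) By convexity and Definition 3.1(i), $\varphi$ is negative in the open positive quadrant. The complement of the closed quadrant is connected and contains no zero. Since $\varphi(-1,-1)\ge-\varphi(1,1)>0$, the function is positive there.

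Testing (9) with $(1,0)$, $(0,1)$, and $(1,1)$ gives $a,b\ge0$ and $a+b\ge-\varphi(1,1)$. Boundedness follows from homogeneity. We have $a=0$ on the positive $\lambda$-axis and $b=0$ on the positive $w$-axis. Using (9) with $\zeta$ on these axes gives the lower bound for $\varphi$.

If $\lambda<0\le w$, then $0<\varphi=a|\lambda|-bw$, so $a>0$. We also have $a>0$ on the positive $w$-axis, and at the origin, where $a=b$. Compactness of the unit circle yields $a\ge c$ on $\{\lambda\le0\le w\}$. Finally, $2\varphi\nabla\varphi$ is homogeneous of degree one and Lipschitz on the unit circle, hence globally Lipschitz.

(b) Put $\phi(\vartheta)=\varphi(\mathbf n(\vartheta))$. Then $\nabla\varphi(\mathbf n)=\phi\mathbf n+\phi'\mathbf n'$, and its derivative with respect to $\vartheta$ is $\Gamma\mathbf n'$ with $\Gamma=\phi+\phi''$. Convexity and Definition 3.1(iii) give $0\le\Gamma\le C$ almost everywhere. Therefore
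$$a'=\Gamma\sin\vartheta,\qquad b'=\Gamma\cos\vartheta,\qquad\Theta'=\frac{a'b-ab'}{a^2+b^2}=\frac{\Gamma\phi}{a^2+b^2}\ge0.$$
Since $a$ vanishes at $\vartheta=0$, the quadratic bounds follow. The identity $\phi=\sqrt{a^2+b^2}\,\sin(\vartheta-\Theta)$ gives $\Theta(\vartheta)<\vartheta$ for $0<\vartheta\le\pi/2$, and for larger angles this inequality is trivial. Symmetry gives $\Theta(3\pi/4)=\pi/4$. At the point $(1,-\delta)$ we have $\psi'=b>0$ and $\psi=b\delta-a$. So the Newton iterate of $\delta$ is $a/b$.

(c) By (b), $\delta_k$ decreases to zero and $\delta_{k+1}\le C\delta_k^2$. From some fixed index on, we thus have $\delta_k\le1/2$ and $\delta_{k+1}\le\delta_k^{3/2}$. Both estimates follow. $\square$

**Lemma 4.2** *Let $\zeta\in\mathcal O$, let $\hat\zeta$ satisfy $a(\zeta)\hat\lambda+b(\zeta)\hat w=0$, and put $\zeta^+=(1-t)\zeta+t\hat\zeta$ with $t\in(0,1]$.*

(a) *We have $\varphi(\zeta^+)\ge(1-t)\varphi(\zeta)\ge0$ and $\vartheta(\zeta^+)\ge\Theta(\vartheta(\zeta))$.*

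(b) *If $\hat\zeta\ne0$ and $\hat\lambda\ge0\ge\hat w$, then $\vartheta(\hat\zeta)=\Theta(\vartheta(\zeta))$. If in addition $\vartheta(\zeta)\le\pi/2$, then $\vartheta(\zeta^+)\le\vartheta(\zeta)$.*

(c) *If $\bar\zeta=(s,0)$ with $s>0$, then*
$$a(\zeta)s\le C\min\big\{s,\ |\zeta-\bar\zeta|^2/s,\ \vartheta(\zeta)|\zeta-\bar\zeta|\big\}.$$

**Proof.** Write $\Theta=\Theta(\vartheta(\zeta))$. The line $a(\zeta)\lambda+b(\zeta)w=0$ is spanned by $\mathbf n(\Theta)$. The nonzero points of the half-plane $a(\zeta)\lambda+b(\zeta)w\le0$ have angles in $[\Theta,\Theta+\pi]$. Since
$$-a(\zeta)\lambda^+-b(\zeta)w^+=(1-t)\varphi(\zeta)\ge0,$$
part (a) follows from (9) and $\vartheta(0)>\pi/2$.

In (b), $\hat\zeta$ is a positive multiple of $\mathbf n(\Theta)$. If $\vartheta(\zeta)\le\pi/2$, then $\zeta^+$ is a nonzero point between the rays through $\hat\zeta$ and $\zeta$.

Part (c) follows from $a(\zeta)\le C\vartheta(\zeta)^2$ and $|\zeta-\bar\zeta|\ge s\sin(\min\{\vartheta(\zeta),\pi/2\})\ge cs\vartheta(\zeta)$. $\square$

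Part (b) drives the upper bounds. Part (a) drives the lower bounds, because it shows that no stepsize reduces the angle faster than $\Theta$ does.

## 5 A Global Convergence Result

Eliminating $y$ and $p_j$ from (4) gives the reduced map $F=(F_{\rm lin},F_\varphi)$, where
$$F_{\rm lin}(v)=(\nu u+Ku-g-\lambda_l+\lambda_r,\ \ l-u+w_l,\ \ u-r+w_r),\qquad F_\varphi(v)=(\varphi(\zeta_l),\varphi(\zeta_r)).$$
Its only zero is $\bar v=(\bar u,\bar\zeta_l,\bar\zeta_r)$. Let $H_y$ and $H_{p_j}$ denote the first two rows of (4). On $\omega_j$, the first component of $F$ equals the third row of (4) plus $G(H_{p_j}-\chi_jGH_y)$. Together with (3), this gives
$$\|F(v)\|_2\le C\|H(Z)\|_2,\qquad|F(v)|\le C(|v-\bar v|+\|v-\bar v\|_1). \tag{11}$$

Write $a_i=a(\zeta_i)$ and $b_i=b(\zeta_i)$. Step (S.2) is equivalent to solving $V(\hat v-v)=-F(v)$ and then computing $\hat y$ and $\hat p_j$ from $\hat u$. Here
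$$Vd=\big(\nu d_u+Kd_u-d_{\lambda_l}+d_{\lambda_r},\ \ d_{w_l}-d_u,\ \ d_{w_r}+d_u,\ \ -a_ld_{\lambda_l}-b_ld_{w_l},\ \ -a_rd_{\lambda_r}-b_rd_{w_r}\big).$$
We also put $\ell(d)=d_{\lambda_l}+d_{\lambda_r}$.

**Lemma 5.1** *If $v$ is exterior, then $V$ is invertible on $L^2(X)^5$. For $q=(q_{\rm lin},q_\varphi)$ and $d=V^{-1}q$,*
$$\|Kd_u\|_\infty\le C\|q\|_1,\qquad|d|\le C(|q|+\|q\|_1). \tag{12}$$
*If both components of $q_\varphi$ are nonnegative, then also*
$$\ell(d)\le-c|q_\varphi|+C(|q_{\rm lin}|+\|q\|_1). \tag{13}$$

**Proof.** Dropping $K$ from $V$ leaves a $5\times5$ matrix $V_0(x)$ at each point. Up to sign, its determinant is
$$\mathcal D=\nu a_la_r+b_la_r+a_lb_r.$$
By (5), one of the two pairs lies in $\{\lambda\le0\le w\}$. Lemma 4.1(a) therefore gives $\mathcal D\ge c$, and so $|V_0^{-1}|\le C$.

The equation $Vd=q$ reads $d=V_0^{-1}(q-(Kd_u,0,0,0,0))$. Its $u$-component is
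$$d_u=u^\circ-\theta Kd_u,\qquad u^\circ=(V_0^{-1}q)_u,\qquad\theta=a_la_r/\mathcal D\in[0,1/\nu].$$
Thus $\tilde u=d_u-u^\circ$ satisfies $\nu\tilde u^2\le-\tilde u\,Kd_u$ pointwise. Integration gives $(\nu\tilde u+K\tilde u,\tilde u)\le-(Ku^\circ,\tilde u)$. By (2) and (3), $\|\tilde u\|_2\le C\|q\|_1$. Hence $\|d_u\|_1\le C\|q\|_1$, and every solution satisfies (12). In particular, $V$ is injective. Since $V-V_0$ is compact, $V$ is invertible.

The multiplier components $\lambda^\circ\in\mathbb R^2$ of $V_0^{-1}(0,q_\varphi)$ solve
$$\begin{pmatrix}a_l+b_l/\nu&-b_l/\nu\\-b_r/\nu&a_r+b_r/\nu\end{pmatrix}\lambda^\circ=-q_\varphi.$$
This matrix is bounded and has determinant $\mathcal D/\nu>0$, so its inverse is entrywise nonnegative. If $q_\varphi\ge0$, then $\lambda^\circ\le0$ and $\lambda^\circ_l+\lambda^\circ_r\le-c|q_\varphi|$. The remaining part of $d$ is bounded by $C(|q_{\rm lin}|+\|Kd_u\|_\infty)$. This proves (13). $\square$

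From now on, $e^k=v^k-\bar v$ and $\hat e^k=\hat v^k-\bar v$.

**Proposition 5.2** *Let $Z^0$ be any exterior point. For arbitrary stepsizes in $(0,1]$, all iterates are well defined and exterior. For the Armijo stepsizes,*
$$t_k\ge c,\qquad(1-t_k)\rho_k\le\rho_{k+1}\le\gamma\rho_k. \tag{14}$$
*Moreover, every exterior point $Z$ satisfies*
$$\|v-\bar v\|_2\le C\|H(Z)\|_2. \tag{15}$$

**Proof.** The first claim follows by induction from Lemmas 4.2(a) and 5.1, because $\hat w_l+\hat w_r=r-l>0$.

A step of length $t$ multiplies the first five rows of $H$ by $1-t$. With Lemma 4.2(a), this gives $\rho_{k+1}\ge(1-t_k)\rho_k$. The derivative of $\varphi^2$ at $\zeta_i^k$ in the direction $\hat\zeta_i^k-\zeta_i^k$ equals $-2\varphi(\zeta_i^k)^2$. Also, $\|\hat v^k-v^k\|_2\le C\rho_k$ by (11) and (12). Since $\varphi^2$ has a Lipschitz gradient,
$$\|H((1-t)Z^k+t\hat Z^k)\|_2^2\le(1-2t+Ct^2)\rho_k^2.$$
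This proves (14).

Finally, run the Armijo method from $Z^0=Z$. Then $\sum_k\|v^{k+1}-v^k\|_2\le C\rho_0$. The limit of $v^k$ is a zero of $F$, hence equal to $\bar v$, and (15) follows. $\square$

For the rest of this section and in Sections 6 and 7, we use the Armijo stepsizes, and Assumption 3.2 is in force. In particular, $\rho_0\le C$. Our next aim is a pointwise version of the linear convergence.

**Lemma 5.3** *If $v$ is exterior and $e=v-\bar v$, then $|e|\le C(|F(v)|+\|e\|_1)$ almost everywhere.*

**Proof.** Fix $x$ and put $\tau=|F(v)(x)|+\|e\|_1$. Replace $\lambda_i$ and $w_i$ by their positive parts, and denote the resulting errors by $\tilde e$. By Lemma 4.1(a), this changes each variable by at most $C\tau$. Using (3), we get
$$\tilde e_{w_l}=e_u+O(\tau),\qquad\tilde e_{w_r}=-e_u+O(\tau),\qquad\nu e_u=\tilde e_{\lambda_l}-\tilde e_{\lambda_r}+O(\tau).$$
The new pairs are complementary, so $\tilde e_{\lambda_i}\tilde e_{w_i}\le0$. By (5), at most one of the new multipliers is nonzero, and the same is true of $\bar\lambda_l,\bar\lambda_r$. Therefore
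$$|\tilde e_{\lambda_l}|+|\tilde e_{\lambda_r}|=|\tilde e_{\lambda_l}-\tilde e_{\lambda_r}|\le\nu|e_u|+C\tau.$$
Multiplying the equation for $\nu e_u$ by $e_u$, we obtain
$$\nu e_u^2\le\tilde e_{\lambda_l}\tilde e_{w_l}+\tilde e_{\lambda_r}\tilde e_{w_r}+C\tau(|e_u|+\tau)\le C\tau(|e_u|+\tau).$$
Hence $|e_u|\le C\tau$, and the bounds for the other components follow. $\square$

**Proposition 5.4** *The functions $E_k=|e^k|+\rho_k$ satisfy*
$$E_k\le C\gamma^{k-j}E_j\quad\text{a.e., for all }k\ge j. \tag{16}$$
*In particular, $\|e^k\|_\infty\le C\gamma^k$.*

**Proof.** By (11), (15), and Lemma 5.3, $E_k$ is comparable to $|F(v^k)|+\rho_k$. Apply (13) with $q=F(v^k)$ and $d=v^k-\hat v^k$. Since $c\le t_k\le1$,
$$c|F_\varphi(v^k)|\le\ell(v^{k+1})-\ell(v^k)+C(|F_{\rm lin}(v^k)|+\rho_k).$$
We sum over $k\ge j$. The differences telescope to $-\ell(e^j)$, because $\sum_k\|e^k\|_2<\infty$ implies $e^k\to0$ almost everywhere. The last term decays geometrically, since $F_{\rm lin}(v^{k+1})=(1-t_k)F_{\rm lin}(v^k)$. It follows that
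$$\sum_{k\ge j}E_k\le CE_j\qquad\text{for every }j.$$
These tail sums therefore shrink by the factor $1-1/C$ whenever $j$ increases by one. This gives (16). The last claim follows from $E_0\le C$. $\square$

## 6 A Stepsize Result

Define the Newton remainder $R^k=(R^k_l,R^k_r)$ by $R_i^k=a(\zeta_i^k)\bar\lambda_i+b(\zeta_i^k)\bar w_i$. By (6), $V\hat e^k=(0,R^k)$. Hence (12) gives
$$|\hat e^k|\le C(|R^k|+\|R^k\|_1),\qquad\|K\hat e^k_u\|_\infty\le C\|R^k\|_1. \tag{17}$$
Let $s_i=|\bar\zeta_i|$. Where $s_i=0$, we have $R_i^k=0$. Elsewhere, Lemma 4.2(c) and the symmetry of $\varphi$ yield
$$0\le R_i^k\le C\min\{s_i,|e^k|^2/s_i\}\le C|e^k|. \tag{18}$$
Furthermore, $\|H(\hat Z^k)\|_2=\|F(\hat v^k)\|_2\le C\|R^k\|_2$. So there is a constant $c_0>0$ such that
$$\|R^k\|_2\le c_0\rho_k\quad\Longrightarrow\quad t_k=1\ \text{ and }\ \rho_{k+1}\le C\|R^k\|_2. \tag{19}$$

On a fixed grid, the premise of (19) holds from some index on. That argument is not uniform in $h$, because the error may concentrate where it is comparable to $s_i$. By (16), however, each point is in this situation only a bounded number of times.

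**Proposition 6.1** *There is an integer $M_1\le C$ such that any $M_1$ consecutive iterations contain one with $t_k=1$.*

**Proof.** If $\rho_k=0$, then $t_k=1$, and we put $\eta_k=0$. Otherwise, put
$$\eta_k=\sum_{i:\ s_i>0}\min\{s_i/E_k,\ E_k/s_i\}\le2.$$
By (18), $|R^k|\le C\eta_kE_k$. We claim that
$$\sum_k\eta_k\le C\quad\text{a.e.} \tag{20}$$
Fix a point and a pair with $s_i>0$, and let $j$ be the first index with $E_j\le s_i$. For $k\ge j$, (16) gives $E_k/s_i\le C\gamma^{k-j}$. For $k<j$, it gives $s_i<E_{j-1}\le C\gamma^{j-1-k}E_k$. Summation proves (20).

Now let $\mathcal I=\{j,\dots,j+M-1\}$ be a window in which every $t_k\le\beta$. Put $Y_k=E_k/\rho_k$, so that $\|Y_j\|_2\le C$ by (15). From (17) and (18),
$$|e^{k+1}|\le(1-t_k)|e^k|+C(\eta_kE_k+\rho_k).$$
For $k\in\mathcal I$, we divide by $\rho_{k+1}\ge(1-t_k)\rho_k\ge(1-\beta)\rho_k$ and obtain
$$Y_{k+1}\le(1+C\eta_k)Y_k+C.$$
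In view of (20), this implies $Y_k\le C(Y_j+M)$ throughout the window.

Since the full step is rejected, (19) gives $\int\eta_k^2Y_k^2\,d\mu\ge c$ for each $k\in\mathcal I$. Summing and using (20) again, we find
$$cM\le C+CM^2\int\sum_{k\in\mathcal I}\eta_k\,d\mu,$$
where the constants do not depend on $M$. Fix $M$ with $cM\ge2C$. Then each such window contributes at least $c/(2CM)$ to $\int\sum_k\eta_k\,d\mu$. By (20), the number of disjoint windows of this kind is bounded by a constant. Hence so is the length of any run of damped steps. $\square$

## 7 The Upper Bounds

For a pair with $s_i>0$, we now measure angles from the half-axis that contains $\bar\zeta_i$. That is, we exchange $\lambda$ and $w$ in Section 4 if $\bar w_i>0$. Let $\vartheta_i^k$ be the resulting angle of $\zeta_i^k$.

We call $\hat\zeta_i^k$ *well placed* if $\nu\hat w_i^k-\hat\lambda_i^k$ is nonzero and has the sign of $\nu\bar w_i-\bar\lambda_i$. Since $\hat\lambda_i^k\hat w_i^k\le0$ by (6), this is exactly the first hypothesis of Lemma 4.2(b).

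**Lemma 7.1** *Suppose that, at some point of $X$, the pair $\hat\zeta_i^k$ is well placed for all $k\ge j$. If at least $m(T)+C$ of the steps $j,\dots,k-1$ are full steps, then $\vartheta_i^k\le1/T$ at this point.*

**Proof.** By Lemma 4.2(b), the angle is at most $\pi/2$ after the first full step. From then on it never increases, and each full step applies $\Theta$ to it. By Lemma 4.1(b), a bounded number of full steps brings it below $\pi/4$. After $m(T)$ further full steps, it is at most $\Theta^{m(T)}(\pi/4)\le\delta_{m(T)}\le1/T$. $\square$

At each point, at least one slack $\bar w_i$ is $\ge1/(2\Lambda)$. We call this pair *far*, choosing $i=r$ if both qualify, and call the other pair *near*. Thus $\bar\lambda_{\rm far}=0$. We put
$$s=|\bar\zeta_{\rm near}|,\qquad\varepsilon'=\exp(-L^2),$$
and assume that $L$ is large.

By Proposition 5.4, (17), and (18), $\|\hat e^k\|_\infty\le C\gamma^k$. Hence the far pair is well placed almost everywhere for $k\ge C$. Proposition 6.1 and Lemmas 7.1 and 4.1(c) then give an index $k^*\le C\ln L$ from which on $\vartheta_{\rm far}^k\le\varepsilon'$. By Lemma 4.2(b) and (c),
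$$R^k_{\rm far}+|\hat\lambda^k_{\rm far}|\le C\varepsilon'\qquad\forall k\ge k^*. \tag{21}$$

The following estimate is the core of both upper bounds.

**Proposition 7.2** *There is a constant $C_1$ with the following property. Let $j\ge k^*$ and $\tau\ge\varepsilon'$, and suppose that $\|R^k\|_1\le\tau$ for all $k\ge j$. Put*
$$I(\tau)=\|s\,1_{\{s\le C_1\tau\}}\|_2+\varepsilon'.$$
*Then, for every $T\ge1$,*
$$\rho_k\le\rho_j/T+C\,I(\tau)\qquad\text{whenever }k\ge j+m(T)+C.$$

**Proof.** The first three rows of $V\hat e^k=(0,R^k)$ give
$$(\nu\hat w^k_{\rm near}-\hat\lambda^k_{\rm near})-(\nu\bar w_{\rm near}-\bar\lambda_{\rm near})=\pm K\hat e_u^k-\hat\lambda^k_{\rm far}.$$
For $k\ge j$, the right-hand side is bounded in modulus by $C\tau$, by (17) and (21). On the other hand, $|\nu\bar w_{\rm near}-\bar\lambda_{\rm near}|\ge s/\Lambda$. For a suitable $C_1$, the near pair is therefore well placed on $\{s>C_1\tau\}$ for all $k\ge j$.

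Suppose that at least $m(T')+C$ full steps have been taken between $j$ and $k$. On $\{s>C_1\tau\}$, Lemmas 7.1 and 4.2(c) give $R_{\rm near}^k\le C|e^k|/T'$. On the complement, $R_{\rm near}^k\le Cs$. Together with (15) and (21), this shows that
$$\|R^k\|_2\le C_2\big(\rho_k/T'+I(\tau)\big). \tag{22}$$

First take $T'=\max\{1,2C_2/c_0\}$. By Proposition 6.1, (22) holds with this $T'$ for all $k\ge j+C$. From then on, the premise of (19) is satisfied as long as $\rho_k\ge2C_2I(\tau)/c_0$. Once the latter inequality fails, the asserted bound holds, because $\rho_k$ is nonincreasing.

As long as it does not fail, all steps are full. After $m(CT)+C$ of them, (22) holds with $T'=CT$. One more application of (19) gives the asserted bound. By (10), $m(CT)\le m(T)+C$. $\square$

**Proof of Theorem 3.4(a).** Put $\eta=(\ln L)^2/L$ and
$$X_j=\{\eta\rho_j<s<\rho_j/\eta\}.$$
Call $j$ *good* if $\mu(X_j)\le\eta$, and *bad* otherwise. By (14), each point belongs to at most $C\ln(1/\eta)$ of the sets $X_j$. The number of bad indices is therefore at most
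$$C\eta^{-1}\ln(1/\eta)\le CL/\ln L.$$

Let $j\ge k^*$ be good, with $\rho_j>\varepsilon$. Then $\varepsilon'\le\eta\rho_j$. We split $X$ into $\{s\le\eta\rho_j\}$, $X_j$, and $\{s\ge\rho_j/\eta\}$. For $k\ge j$, (18), (21), and (15) give
$$\|R^k\|_1\le C\Big(\eta\rho_j+\sqrt\eta\,\|e^k\|_2+\frac\eta{\rho_j}\|e^k\|_2^2+\varepsilon'\Big)\le C\sqrt\eta\,\rho_j=:\tau.$$
For large $L$ we have $C_1\tau<\rho_j/\eta$. Hence
$$I(\tau)\le C\eta\rho_j+C_1\tau\sqrt{\mu(X_j)}+\varepsilon'\le C\eta\rho_j.$$
Proposition 7.2 with $T=1/\eta\le L$ now shows that the next $m(L)+C$ iterations multiply the residual by at most $C\eta$.

Starting from $k^*$, we advance by one iteration at a bad index and by such a block at a good index. This yields
$$N(\varepsilon)\le k^*+\frac{CL}{\ln L}+(m(L)+C)\Big\lceil\frac{L+C}{\ln(1/(C\eta))}\Big\rceil.$$
The last factor equals $(L/\ln L)(1+O(\ln\ln L/\ln L))$. Since $m(L)\le C\ln\ln L$, the assertion follows. $\square$

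**Proof of the upper bound in Theorem 3.6.** Constants may now depend on $\kappa$. Let $j\ge k^*$ and $\rho_j\le\varrho$, where $\varepsilon\le\varrho\le1$. For large $L$, we have $\varepsilon'\le\varrho^{1+\kappa}$. Split $X$ at the level $s=t$, where $t=\varrho^{2/(2+\kappa)}$. By (8), (18), and (21),
$$\|R^k\|_1\le C(t^{1+\kappa}+\varrho^2/t+\varepsilon')\le Ct^{1+\kappa}=:\tau\qquad\forall k\ge j.$$
By (8) again, $I(\tau)\le C\tau^{1+\kappa/2}+\varepsilon'\le C\varrho^{1+\kappa}$. Apply Proposition 7.2 with $T=\varrho^{-\kappa}$ and use (10). After $m(1/\varrho)+C$ iterations, the residual is at most $C_3\varrho^{1+\kappa}$, where $C_3\ge1$.

The numbers $\varrho_i=C_3^{-1/\kappa}\exp(-(1+\kappa)^i)$ satisfy $\varrho_{i+1}=C_3\varrho_i^{1+\kappa}$. The residual is at most $\varrho_0$ at index $k^*+C$. As long as $\varrho_i>\varepsilon$, passing from $\varrho_i$ to $\varrho_{i+1}$ takes at most $m(\exp((1+\kappa)^i))+C$ iterations. Only the $O(\ln L)$ indices with $(1+\kappa)^i\le L$ occur. Summation completes the proof. $\square$

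## 8 The Lower Bounds

We construct games in which the active set is identified one layer at a time. The error on one layer keeps the next layer misclassified until the angle on the first has become small. In this section, the stepsizes $t_k\in(0,1]$ are arbitrary.

Let $\Omega=(0,1)^2$, $P=2$, $\chi_j=\nu_j=1$, and $f=z_j=0$. Let $\omega=[\frac12-a_0,\frac12+a_0)^2$, where $a_0$ is a small power of $1/2$. The two players control the lower and the upper half of $\omega$, so that $X=\omega\cap\Omega_h$. We assume that $h=0$, or that $h\le a_0$ is a power of $1/2$.

The kernel of $K$ is the restriction of the kernel of $G^2$. In its sine expansion, the term with index $i$ is bounded by $C|i|^{-4}$ uniformly in $h$. These kernels are therefore equicontinuous and bounded by a common constant $C_K$. When both arguments equal the centre of $\Omega$, all terms are nonnegative and the first is at least $\pi^{-4}$. For small $a_0$, the kernel of $K$ is thus at least $\pi^{-4}/2$ on $X\times X$.

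The kernel of $K^j$ is bounded by $C_K(4a_0^2C_K)^{j-1}$. Hence we can fix $a_0$, independently of $h$, so that
$$S=K(\mathrm{Id}+K)^{-1}=K-K^2+K^3-\cdots$$
has a kernel with values in $[c_S,2C_K]$, where $c_S>0$, and $\|S\|_{L^\infty\to L^\infty}\le1/2$.

Given a measurable function $\xi:X\to[-1,1]$, put
$$\bar u=(\mathrm{Id}+K)^{-1}\xi_+,\qquad l=\bar u-\xi_-,\qquad r=l+3.$$
Then $\bar u$ is the equilibrium, with $\bar\lambda_l=\xi_+$, $\bar w_l=\xi_-$, $\bar\lambda_r=0$, and $\bar w_r\ge2$. We start from $w_l^0=-l$ and $w_r^0=r$, with all other variables equal to zero. Assumptions 2.1 and 3.2 hold, and the first five rows of (4) vanish at all iterates.

Put $D^k=\xi_+-\lambda_l^k$ and $\hat D^k=\xi_+-\hat\lambda_l^k$. We claim that $\lambda_r^k=0$ and $0\le D^k\le2$ for all $k$. This is true for $k=0$. If it is true for $k$, then
$$w_l^k=\xi_--D^k+SD^k\le2,\qquad w_l^k-\lambda_l^k=SD^k-\xi. \tag{23}$$
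Thus $w_r^k>0$, and (6) gives $\hat\lambda_r^k=0$. For the lower constraint, (6) becomes
$$\hat D^k=\theta_k\xi_++(1-\theta_k)(\xi_-+S\hat D^k),\qquad\theta_k=\frac{a(\zeta_l^k)}{a(\zeta_l^k)+b(\zeta_l^k)}\in[0,1].$$
The Neumann series for this equation has nonnegative terms and yields
$$\theta_k\xi_+\le\hat D^k\le2. \tag{24}$$
This completes the induction.

**Proposition 8.1** *Let $U_0,\dots,U_J\subset X$ be measurable, and let $T_j\ge1$ and $\xi_0,\dots,\xi_{J+1}>0$ be numbers such that, with $c_1=c_S/5$,*
$$\xi_j/2\le\xi\le\xi_j\ \text{ on }U_j,\qquad\xi_{j+1}\le c_1\mu(U_j)\,\xi_j/T_j\qquad(0\le j\le J).$$
*Then $\rho_k\ge c\,\xi_{J+1}$ for all $k\le\sum_{j=1}^Jm(T_j)$, whatever the stepsizes.*

**Proof.** Put $k_j=\sum_{i=1}^jm(T_i)$. We show by induction on $j$ that
$$SD^k>\xi_{j+1}\ \text{ on }X\qquad\forall k\le k_j. \tag{25}$$
For $j=0$, this follows from $k_0=0$ and $D^0=\xi_+$.

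Assume (25) for $j-1$, and consider a point of $U_j$. For $k\le k_{j-1}$, (23) gives $w_l^k>\lambda_l^k$. Hence $\vartheta(\zeta_l^k)\ge3\pi/4$, and $\theta_k\ge1/2$ by Lemma 4.1(b).

For $k=k_{j-1}+i$, Lemma 4.2(a) and the monotonicity of $\Theta$ give
$$\tan\Theta(\vartheta(\zeta_l^k))\ge\tan\Theta^{i+1}(3\pi/4)=\delta_i.$$
Thus $\theta_k\ge\delta_i/(1+\delta_i)\ge1/(2T_j)$ for $0\le i<m(T_j)$. By (24), $\hat D^k\ge\xi_j/(4T_j)$ on $U_j$ for all $k<k_j$.

For $k\le k_j$, the function $D^k$ is a convex combination of $D^0,\hat D^0,\dots,\hat D^{k-1}$. It therefore obeys the same lower bound on $U_j$. As $D^k\ge0$ everywhere,
$$SD^k\ge c_S\,\mu(U_j)\,\xi_j/(4T_j)>\xi_{j+1}.$$
This proves (25). Finally, (15) gives $\xi_{J+1}<2C_K\|D^k\|_1\le C\rho_k$ for $k\le k_J$. $\square$

**Proof of Theorem 3.4(b).** Divide $\omega$ into vertical strips with areas $2c_\alpha(j+1)^{-1-\alpha/2}$, $j\ge0$, and let $U_j$ be the part of $X$ in the $j$-th strip. On $U_j$, put
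$$\xi=\xi_j=(c_1c_\alpha)^j(j!)^{-1-\alpha}\le1,$$
and let $T_j=(j+1)^{\alpha/2}$.

Let $J$ be the largest integer with $c\,\xi_{J+1}>\varepsilon$, where $c$ is the constant of Proposition 8.1. Stirling's formula gives
$$J=(1+o(1))\frac{L}{(1+\alpha)\ln L}.$$
If $h$ is zero or sufficiently small, then $\mu(U_j)$ is at least half the area of its strip for all $j\le J$. So Proposition 8.1 applies. For $j\ge\sqrt L$, (10) yields $m(T_j)\ge\max\{1,m(L)-C_\alpha\}$. Consequently,
$$N(\varepsilon)\ge(J-\sqrt L)\max\{1,m(L)-C_\alpha\}.$$
Since $1/(1+\alpha)>1-\alpha$, part (b) follows. The final statement of Theorem 3.4 follows from (a) and (b) by letting $\alpha\to0$. $\square$

**Proof of the lower bound in Theorem 3.6.** Constants may again depend on $\kappa$. Take $h=0$ and
$$\xi(x)=\operatorname{sign}(x_1-\tfrac12)\,|x_1-\tfrac12|^{1/\kappa}.$$
Then (8) holds. Put $\xi_0=a_0^{1/\kappa}$ and
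$$T_j=\exp((1+\kappa)^j),\qquad U_j=\{\xi_j/2\le\xi\le\xi_j\},\qquad\xi_{j+1}=c_1\mu(U_j)\,\xi_j/T_j.$$
Since $\mu(U_j)=2a_0(1-2^{-\kappa})\xi_j^\kappa$, we have
$$\ln(1/\xi_{j+1})\le(1+\kappa)\ln(1/\xi_j)+(1+\kappa)^j+C.$$
Therefore $\ln(1/\xi_j)\le C(j+1)(1+\kappa)^j$.

Let $j^*=\lfloor\ln L/\ln(1+\kappa)\rfloor$. Then $c\,\xi_{J+1}>\varepsilon$ for $J=j^*-\lceil C\ln j^*\rceil$ with a suitable $C$. Proposition 8.1 gives
$$N(\varepsilon)\ge\Sigma_\kappa(\varepsilon)-C\,m(T_{j^*})\ln j^*.$$
The terms $m(T_j)$ of $\Sigma_\kappa$ are at least one. The first is bounded by $C$, and consecutive terms differ by at most $C$ by (10). Hence $\Sigma_\kappa\ge j^*$ and $\Sigma_\kappa\ge c\,m(T_{j^*})^2$. The subtracted term is thus $O(\sqrt{\Sigma_\kappa}\,\ln\Sigma_\kappa)=o(\Sigma_\kappa)$.

For $\varphi_{FB}$, we have $m(T_j)=j\log_2(1+\kappa)+O(1)$. Summation gives the explicit formula in the theorem. $\square$

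For $\kappa=1$, this example has a straight free boundary, and strict complementarity holds almost everywhere.

## 9 Conclusion

For strongly monotone Poisson tracking games with bounded data and exterior starting points, the worst-case iteration count of Algorithm 3.3 over all grids is determined by the scalar iteration (7). For the Fischer–Burmeister function, we obtained its exact leading term. This term does not depend on $\Lambda$ or on the line search parameters, and no other damping rule with stepsizes in $(0,1]$ lowers it.

The results are asymptotic in the tolerance and do not predict iteration counts at a particular moderate tolerance. The lower-order constants depend on the lower bound for the control costs. The robustness observed in [2] as these costs tend to zero is therefore not explained by our analysis.

## References

[1] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos, and C. Sirotenko, *LeAP-SSN: A semismooth Newton method with global convergence rates*, arXiv:2508.16468, 2025.

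[2] A. Borzì and C. Kanzow, *Formulation and numerical solution of Nash equilibrium multiobjective elliptic control problems*, Preprint 306, University of Würzburg, 2012; SIAM J. Control Optim., 51 (2013), pp. 718–744.

[3] J.-S. Chen and S. Pan, *A family of NCP functions and a descent method for the nonlinear complementarity problem*, Comput. Optim. Appl., 40 (2008), pp. 389–404.

[4] R. Cominetti, W.F. Mascarenhas, and P.J.S. Silva, *A Newton's method for the continuous quadratic knapsack problem*, Math. Program. Comput., 6 (2014), pp. 151–169.

[5] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Program., 75 (1996), pp. 407–439.

[6] A. Fischer, *A special Newton-type optimization method*, Optimization, 24 (1992), pp. 269–284.

[7] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

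[8] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program., 101 (2004), pp. 151–184.

[9] M. Hinze and M. Vierling, *Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in PDE constrained optimization with control constraints*, arXiv:0912.0488, 2009.

[10] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980 (Chapter II contains the Lions–Stampacchia theorem).

[11] V. Karl and F. Pörner, *On non-reducible multi-player control problems and their numerical computation*, arXiv:1805.03009, 2018.

[12] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[13] I.P.A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

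[14] T. Radzik, *Newton's method for fractional combinatorial optimization*, Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659–669.

[15] T. Radzik, *Fractional combinatorial optimization*, in Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998, pp. 429–478.

[16] A.M. Ramos, R. Glowinski, and J. Periaux, *Nash equilibria for the multiobjective control of linear partial differential equations*, J. Optim. Theory Appl., 112 (2002), pp. 457–498.

[17] M. Ulbrich, *Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems*, SIAM J. Optim., 11 (2001), pp. 889–917.

[18] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, MOS-SIAM Series on Optimization 11, Philadelphia, 2011.

[19] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612, 2025.
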